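# The Worst-Case Variance of the Friedman–Rafsky Statistic for All Sample Sizes and Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Friedman–Rafsky (FR) statistic counts the edges of a Euclidean minimal spanning tree (MST) that join two samples. It yields an estimate of the Henze–Penrose divergence, and hence of bounds on the Bayes error. For independent samples of sizes $m\le n$ from densities on $\mathbb R^d$, Yasaei Sekeh, Noshad, Moon and Hero bounded its variance by $32\tau_d^2n$, where $\tau_d$ is the largest possible MST degree. We show that, for $n\ge2$, the supremum of the variance over all pairs of densities equals
$$\sigma^2=\min\{\tau_d^2m,\ \tau_dn,\ n^2\}$$
up to absolute constant factors. The lower bound is attained by smooth densities that depend on $m$, $n$ and $d$. The upper bound holds for all densities and comes with exponential tails on the scale $\sigma$. In fixed dimension, the divergence estimate therefore has variance $O(1/m)$, however large the majority sample is. The main tool is a variance inequality for minimal spanning forests under site percolation. It also shows that, in any finite connected graph with independent continuous edge weights, the number of MST edges in a fixed edge set $S$ has variance $O(|S|)$.

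## I. Introduction

The Bayes error of a binary classification problem can be bounded above and below in terms of the Henze–Penrose (HP) divergence between the class densities [1]. This divergence can be estimated without estimating either density. One builds the MST of the pooled data and counts the edges whose endpoints have different labels. The count $\mathfrak R_{m,n}$ is the multivariate runs statistic of Friedman and Rafsky [2]. For samples of sizes $m$ and $n$, the estimate is
$$\widehat D=1-\frac{m+n}{2mn}\,\mathfrak R_{m,n}.\tag{1}$$

Yasaei Sekeh, Noshad, Moon and Hero [3] studied its finite-sample accuracy. Their Theorem 3 needs no smoothness and amounts to
$$\operatorname{Var}\mathfrak R_{m,n}\le32\,\tau_d^2\,n,\tag{2}$$
where $\tau_d$ is the largest degree that an MST in $\mathbb R^d$ can have. The statistic is symmetric in the two samples, but (2) is not, and its proof takes $n$ to be the larger size.

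The distinction matters when one class is rare. For $m\le n$ and fixed $d$, (2) gives $\operatorname{Var}\widehat D=O(n/m^2)$. This guarantee deteriorates as majority data are added, and it does not tend to zero once $n\ge m^2$. The factor $\tau_d^2$ also matters, because $\tau_d$ grows exponentially with $d$.

Our first contribution is to determine how far (2) can be improved. For $m\le n$ and $n\ge2$, the largest variance over all pairs of densities has order $\sigma^2=\min\{\tau_d^2m,\tau_dn,n^2\}$, with absolute constants. So the smaller sample size can replace the larger one in (2), up to a constant factor. For balanced samples with $n\ge\tau_d$, exactly one of the two factors $\tau_d$ can be removed.

Our second contribution is a distribution-free exponential tail bound on the scale $\sigma$. No distribution-free exponential bound holds on a scale of smaller order.

Our third contribution is the inequality behind the term $\tau_d^2m$. The difficulty is that the MST is not local. Whether an edge at a minority point belongs to the tree can depend on a long path of majority points. We show that the number of tree edges in a fixed set $S$ nevertheless has variance $O(|S|)$, on any finite graph whose vertices are present independently, provided that the random vertices have bounded tree degree.

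### A. Related work

Friedman and Rafsky [2] computed the permutation variance of their statistic, which applies when the two densities coincide. Henze and Penrose [4] found its almost sure limit under alternatives with comparable sample sizes, using the fact that one point changes it by a bounded amount.

To our knowledge, (2) is the best previous distribution-free variance bound. The bounded differences inequality gives Gaussian tails on the corresponding scale $\tau_d\sqrt n$. Theorems 5–7 of [3] also give tail bounds, but their parameter $\epsilon^*$ is at least of order $(m+n)^{1/d}$, so the resulting deviation scale is at least of order $m+n$. Central limit theorems for MST functionals [5], [6] describe fluctuations on the scale of the whole point set.

For uniform spanning trees, negative correlation of edges gives variance at most $|S|/4$ for the number of tree edges in $S$. Edges of random MSTs can be positively correlated [7]. Gupta [8] recently proved that $P(e,f\in T)\le8P(e\in T)P(f\in T)$ for distinct edges under i.i.d. weights, and that no such constant exists for general independent weights. Summing this pairwise bound gives only $O(|S|^2)$.

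Our proof uses several classical ideas:

- Martingales obtained by exploring a cluster, combined with randomly marked vertices, appear in the work of Aizenman, Kesten and Newman [9] and in Hutchcroft's two-ghost inequality [10].
- Lemma 2 follows the pattern of the Boppana–Spencer proof of Janson's inequality [11].
- Candidate edges are counted by Clarkson–Shor sampling [12].
- Conditional variances are turned into exponential tails by the John–Nirenberg stopping argument.

### B. Organization

Section II states the results and sketches the main argument. Section III concludes. The Appendices contain the full proofs. Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line. They never depend on the dimension.

## II. The FR Estimator of the Henze–Penrose Divergence

For densities $f_0,f_1$ on $\mathbb R^d$ and class probabilities $p$ and $q=1-p$, the HP divergence is
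$$D_p(f_0,f_1)=1-\int\frac{f_0f_1}{pf_0+qf_1}.$$
The estimate (1) converges to it almost surely when $m,n\to\infty$ and $m/(m+n)\to p\in(0,1)$ [1], [4].

### A. The Runs Statistic and MST Degrees

Let $X_1,\dots,X_m\sim f_0$ and $Y_1,\dots,Y_n\sim f_1$ be independent, and put $N=m+n$. Almost surely all interpoint distances are distinct, so the MST of the pooled sample is unique. An edge is *dichotomous* if it joins an $X_i$ to a $Y_j$. The FR statistic $\mathfrak R=\mathfrak R_{m,n}$ is the number of dichotomous MST edges.

**Definition 1 (Strict kissing number).** Let $\tau_d$ be the largest number of unit vectors in $\mathbb R^d$ whose mutual distances all exceed $1$. Equivalently, all their mutual angles exceed $60^\circ$.

If $vx$ and $vy$ are MST edges, then $xy$ is the longest side of the triangle $vxy$, so the angle at $v$ exceeds $60^\circ$. Hence every MST degree is at most $\tau_d$, and this value is attained [13].

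An edge belongs to the MST exactly when its endpoints are not connected by shorter edges. An MST edge therefore stays in the MST when other points are deleted. Let $\mathfrak R^{(i)}$ be the statistic without the $i$th pooled point, and let $\Delta_i$ be the degree of that point. Deleting it removes $\Delta_i$ edges and adds $\Delta_i-1$. Thus
$$|\mathfrak R-\mathfrak R^{(i)}|\le\Delta_i\le\tau_d,\qquad \sum_{i=1}^N\big(\mathfrak R-\mathfrak R^{(i)}\big)^2\le2\tau_dN.\tag{3}$$

### B. Variance Rates

In Theorems 1, 2 and 4 we assume $d\ge1$, $1\le m\le n$ and $n\ge2$, and we write
$$\sigma^2=\min\{\tau_d^2m,\ \tau_dn,\ n^2\}.$$

**Theorem 1 (Upper bound).** *For all densities $f_0,f_1$ on $\mathbb R^d$,*
$$\operatorname{Var}\mathfrak R_{m,n}\le C\sigma^2.$$

**Theorem 2 (Lower bound).** *For every such $d,m,n$ there are $C^\infty$ densities $f_0,f_1$, supported in $[0,1]^d$ and depending on $d,m,n$, for which*
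$$\operatorname{Var}\mathfrak R_{m,n}\ge c\,\sigma^2.$$

These densities satisfy the hypotheses under which (2) was proved. We do not claim that they lie in a fixed Hölder ball.

Since $1/(2m)\le N/(2mn)\le1/m$, the two theorems give the following worst-case orders.

| Regime | $\sup\operatorname{Var}\mathfrak R_{m,n}$ | $\sup\operatorname{Var}\widehat D$ | Factor gained over (2) |
|---|---|---|---|
| $n\le\tau_d$ | $n^2$ | $n^2/m^2$ | $\tau_d^2/n$ |
| $\tau_d\le n\le\tau_dm$ | $\tau_dn$ | $\tau_dn/m^2$ | $\tau_d$ |
| $n\ge\tau_dm$ | $\tau_d^2m$ | $\tau_d^2/m$ | $n/m$ |

The worst-case order increases with the majority sample size until the imbalance ratio $n/m$ reaches $\tau_d$. After that it stays constant.

### C. Proof Sketch of Theorem 1

The bound $n^2$ is trivial, and the bound $C\tau_dn$ follows quickly from (3). The work lies in the bound $C\tau_d^2m$.

Bounded differences and the range bound $\mathfrak R\le\tau_dm$ cannot give it. For example, take the sum of $n$ fair bits and clip it to a window of length $m$ centered at $n/2$. This function is monotone, has differences at most one and has range at most $m$. Yet its variance has order $\min\{m^2,n\}$. The proof must use more of the structure of connectivity.

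Let $\Gamma=(V,E)$ be a finite simple graph with a total order on its edges. For $W\subseteq V$, let $T(W)$ be the minimal spanning forest of the subgraph induced by $W$. It consists of the edges of that subgraph whose endpoints are not connected in it by earlier edges. Declare each vertex $v$ *open* with probability $p_v\in[0,1]$, independently, and let $\omega$ be the set of open vertices.

**Theorem 3 (Variance on a fixed edge set).** *Let $\tau\ge1$. Suppose that every vertex $v$ with $0<p_v<1$ has degree at most $\tau$ in $T(W)$ for all $W\ni v$. Let $S\subseteq E$, and let $\rho\le1$ satisfy $P(e\in T(\omega))\le\rho$ for all $e\in S$. Then*
$$\operatorname{Var}|S\cap T(\omega)|\le C\,\tau\,\rho^{1/8}\,|S|.$$

The size of the graph does not enter, and there is no subcriticality assumption.

**Corollary 1.** *Give the edges of a finite connected simple graph independent weights with continuous, possibly different, distributions. Let $T$ be the MST. Then $\operatorname{Var}|S\cap T|\le C|S|$ for every fixed edge set $S$.*

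To prove Theorem 3, we mark the endpoints of $S$ and repeatedly discard a random half of the marks. This splits $|S\cap T(\omega)|$ into scales. At each scale, the contribution of an edge is determined by clusters that contain few marks.

We bound the covariance of this contribution with those of all earlier edges by exploring one such cluster. A nondecreasing counter records how many mergers of marked clusters the exploration may have affected (Lemma 1). If the conditional mean of the counter is large, the cluster is unlikely to end with few marks (Lemma 2). A martingale argument then gives a covariance of order $\tau$ (Lemma 3), and the scales sum geometrically.

To deduce Theorem 1, we condition on the minority sample and on a majority sample of twice the size. We then group the possible dichotomous edges by the number of points that could block them.

### D. Concentration Bounds

**Theorem 4 (Concentration on the optimal scale).** *For all densities $f_0,f_1$ on $\mathbb R^d$ and all $t\ge0$,*
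$$P\big(|\mathfrak R-\mathbb E\mathfrak R|\ge t\big)\le\min\Big\{4e^{-ct/\sigma},\ 2e^{-t^2/(8\tau_dN)}\Big\}.\tag{4}$$
*For the densities of Theorem 2,*
$$P\big(|\mathfrak R-\mathbb E\mathfrak R|\ge c\sigma\big)\ge c.\tag{5}$$

In particular, with probability at least $1-\delta$,
$$|\widehat D-\mathbb E\widehat D|\le\frac{C\sigma}{m}\log\frac4\delta\le\frac{C\tau_d}{\sqrt m}\log\frac4\delta .$$
By (5), the order $\sigma/m$ is the best possible distribution-free radius for every sufficiently small fixed $\delta$.

## III. Conclusion

We have determined the worst-case variance of the FR statistic, up to absolute constants, as a function of both sample sizes and the dimension. We have also proved exponential concentration on the same scale. These results concern fluctuations around the mean and do not address the bias.

Two questions remain open here. When $n$ is much larger than $\tau_dm$, we do not know whether the tails on the scale $\sigma$ are Gaussian. We also do not know the optimal dependence on $d$ when the densities are restricted to a fixed smoothness class.

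## Appendix A. Proof of Theorem 3 and Corollary 1

List the edges in order as $e_1,\dots,e_I$, and let $\Gamma_i=(V,\{e_1,\dots,e_i\})$. Each $\Gamma_i$ inherits the degree hypothesis. An *$i$-cluster* of $W\subseteq V$ is a component of the subgraph of $\Gamma_i$ induced by $W$. Thus $e_i\in T(W)$ exactly when $e_i$ joins two distinct $(i-1)$-clusters of $W$.

Fix $G\subseteq V$, and call a cluster *marked* if it meets $G$. Let $B_G(W)$ be the set of edges $e_i$ that join two distinct marked $(i-1)$-clusters. Each such edge lowers the number of marked clusters, so $|B_G(W)|\le|G|$. Put
$$Z_G=|S\cap B_G(\omega)|.$$

### A. A monotone counter

Let $A$ and $W$ be disjoint subsets of $V$. An $i$-cluster of $W$ is *exposed* if an edge of $\Gamma_i$ joins it to $A$. For $i\ge1$, an $i$-cluster is *born at level $i$* if it is marked and exposed but contains no marked exposed $(i-1)$-cluster. At most one cluster is born at each level. Define:

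- $b(A,W)$, the total number of births;
- $B(A,W)$, the set of edges $e_i$ that join two distinct marked $(i-1)$-clusters of $W$, at least one of them unexposed;
- $r(A,W)$, the number of marked unexposed $I$-clusters.

Set
$$\beta(A,W)=|G\cap A|+b(A,W),\qquad H(A,W)=|S\cap B(A,W)|.$$
Note that $\beta(\emptyset,W)=0$ and $H(\emptyset,\omega)=Z_G$. For two disjoint pairs, write $(A,W)\preceq(A',W')$ if $W'\subseteq W$ and $A\cup W\subseteq A'\cup W'$.

**Lemma 1.**

*(i) If $(A,W)\preceq(A',W')$, then*
$$0\le H(A,W)-H(A',W')\le\beta(A',W')-\beta(A,W).$$

*(ii) If $v\notin A\cup W$ and $0<p_v<1$, then $\beta(A\cup\{v\},W)\le\beta(A,W)+\tau+1$.*

*Proof.* (i) Follow the number of marked unexposed $i$-clusters as $i$ increases. It starts at $|G\cap W|$ and ends at $r(A,W)$. It drops by exactly one in each of the following cases, and is otherwise unchanged:

1. $e_i$ joins a marked unexposed cluster to another marked cluster.
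2. $e_i$ joins a marked unexposed cluster to $A$ or to an unmarked exposed cluster.

The first case says that $e_i\in B(A,W)$. The second says that a birth occurs at level $i$. Therefore
$$\beta(A,W)=|G\cap(A\cup W)|-|B(A,W)|-r(A,W).\tag{6}$$

Let $P$ be an unexposed $i$-cluster for $(A',W')$. It lies in $W$, and it has no $\Gamma_i$-neighbor in $(A'\cup W')\setminus P$, a set that contains $(A\cup W)\setminus P$. So $P$ is also an unexposed $i$-cluster for $(A,W)$. Every other marked $i$-cluster of $W'$ lies in a marked $i$-cluster of $W$ different from $P$. It follows that $B(A',W')\subseteq B(A,W)$ and $r(A',W')\le r(A,W)$. By (6),
$$|B(A,W)\setminus B(A',W')|\le\beta(A',W')-\beta(A,W),$$
which proves (i).

(ii) Consider the clusters born for $(A\cup\{v\},W)$. Clusters are nested or disjoint, and a born cluster cannot contain one born earlier. So these clusters are pairwise disjoint. Any of them that is exposed to $A$ at its birth level is also born for $(A,W)$.

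Let the others be $P_1,\dots,P_k$, born at levels $i_1<\dots<i_k$. Choose $x_j\in P_j$ with $vx_j\in\Gamma_{i_j}$. For $j<l$ we have $x_j\notin P_l$, so $x_jx_l$ is not an edge of $\Gamma_{i_l}$, whereas $vx_j$ and $vx_l$ are. Hence $T(\{v,x_1,\dots,x_k\})$ is a star centered at $v$, and $k\le\tau$. Finally, $|G\cap A|$ increases by at most one. ∎

**Lemma 2.** *Fix $A$, and let $W\subseteq V\setminus A$ contain each vertex independently, with arbitrary probabilities. Let $D$ be the union of the exposed $I$-clusters of $W$. Then*
$$\mathbb E\,2^{-|(A\cup D)\cap G|}\le\exp\big(-\tfrac12\mathbb E\beta(A,W)\big).$$

*Proof.* Let $D_i$ be the union of the exposed $i$-clusters, and put $U_i(W)=2^{-|D_i\cap G|}$. Then $U_0=1$, and $U_i(W)$ is nonincreasing in both $i$ and $W$. Let $\mathcal B_i$ be the event of a birth at level $i$. On this event $U_i\le U_{i-1}/2$.

Let $K$ be the union of the $(i-1)$-clusters of $W$ that contain an endpoint of $e_i$. The set $K$ determines whether $\mathcal B_i$ occurs. On $\mathcal B_i$, it contains no marked exposed $(i-1)$-cluster, so $U_{i-1}(W)=U_{i-1}(W\setminus K)$.

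Conditioning on $K$ fixes only the states of its vertices, of their $\Gamma_{i-1}$-neighbors and of the endpoints of $e_i$. Given $K$, the set $W\setminus K$ is thus distributed as an independent copy of $W$ with those vertices deleted. By monotonicity, $\mathbb E[U_{i-1}\mid K]\ge\mathbb EU_{i-1}$ on $\mathcal B_i$. Consequently
$$\mathbb EU_{i-1}-\mathbb EU_i\ge\tfrac12\mathbb E[U_{i-1}\mathbf 1_{\mathcal B_i}]\ge\tfrac12P(\mathcal B_i)\,\mathbb EU_{i-1}.$$
Iterating gives $\mathbb EU_I\le\exp(-\frac12\mathbb Eb(A,W))$. Now multiply by $2^{-|A\cap G|}\le e^{-|A\cap G|/2}$. ∎

### B. A covariance inequality

**Lemma 3.** *Let $\mathcal C$ be the $I$-cluster of $\omega$ containing a given vertex $a$, with $\mathcal C=\emptyset$ if $a$ is closed. Let $\phi$ be a function of $\mathcal C$ with $0\le\phi\le2^{-|\mathcal C\cap G|}$. Under the degree hypothesis of Theorem 3,*
$$|\operatorname{Cov}(\phi,Z_G)|\le C\tau\,(\operatorname{Var}\phi)^{1/4}.$$

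*Proof.* **Step 1: the exploration.** Query the state of $a$. Then repeatedly query the first unqueried neighbor of the open vertices found so far, using a fixed order on $V$. When there is none, do nothing. Let $\mathcal F_t$ be the information after $t$ steps, let $A_t$ be the set of open vertices found, and let $W_t=\omega\setminus A_t$. At time $t_*=|V|$ we have $A_{t_*}=\mathcal C$. Define
$$h_t=\mathbb E[H(A_t,W_t)\mid\mathcal F_t],\qquad k_t=\mathbb E[\beta(A_t,W_t)\mid\mathcal F_t],$$
and the martingales
$$M_t=\mathbb E[Z_G\mid\mathcal F_t],\qquad \Phi_t=\mathbb E[\phi\mid\mathcal F_t],\qquad u_t=\mathbb E[2^{-|\mathcal C\cap G|}\mid\mathcal F_t].$$

We have $(A_t,W_t)\preceq(A_{t+1},W_{t+1})$. By Lemma 1(i), $k$ is a nonnegative submartingale, and
$$k_0=0,\qquad M_0=h_0,\qquad 0\le M_t-h_t\le k_t.\tag{7}$$
Given $\mathcal F_t$, the unqueried vertices keep their independent laws. For $t\ge1$, the set $\mathcal C$ is the union of $A_t$ and the exposed $I$-clusters of $W_t$. Lemma 2 therefore gives
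$$k_t\le2\log(1/u_t),\tag{8}$$
which also holds at $t=0$.

**Step 2: comparison of increments.** Write the Doob decompositions as
$$k_t=k_t'+k_t'',\qquad h_t=h_0+h'_t+h''_t,$$
where $k',h'$ are martingales, $k'',h''$ are predictable, and all four start at zero. Applying Lemma 1(i) to consecutive pairs and conditioning on $\mathcal F_t$ gives $|h''_{t+1}-h''_t|\le k''_{t+1}-k''_t$. Hence $|h_t''|\le k_t''$.

We claim also that
$$|h'_{t+1}-h'_t|\le|k'_{t+1}-k'_t|,\qquad k_{t+1}\le2\log(1/u_t)+\tau+1.\tag{9}$$
If step $t+1$ reveals nothing random, both martingale increments vanish and $u_{t+1}=u_t$. In that case (9) follows from (8).

Otherwise the step queries a vertex $v$ with $0<p_v<1$. Use superscripts $0$ and $1$ for the values at time $t+1$ when $v$ is closed and open, respectively. Given $\mathcal F_t$, the set $W'=W_t\setminus\{v\}$ is independent of the state of $v$. The two possible new pairs satisfy
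$$(A_t,W')\preceq(A_t\cup\{v\},W').$$
Averaging Lemma 1 over $W'$ gives
$$0\le h^0-h^1\le k^1-k^0\le\tau+1.$$
The martingale increments are $(\mathbf 1\{v\in\omega\}-p_v)(h^1-h^0)$ and $(\mathbf 1\{v\in\omega\}-p_v)(k^1-k^0)$, so the first part of (9) holds. Since $2^{-|\mathcal C\cap G|}$ is nonincreasing in $\omega$, we have $u^0\ge u_t$. By (8), $k^0\le2\log(1/u_t)$, and the second part follows.

**Step 3: stopping.** Put $\zeta_0=0$. For integers $L\ge1$, let $\zeta_L$ be the first time at which $u_t<e^{-L}$, or $t_*$ if there is no such time. Since $u_t\ge2^{-|G|}$, we have $\zeta_L=t_*$ for large $L$. By (9),
$$0\le k_{\zeta_L}\le\Lambda_L:=2L+\tau+1.$$
Because $k$ is a nonnegative submartingale,
$$\mathbb E[k_{t+1}^2\mid\mathcal F_t]\ge k_t^2+\mathbb E[(k'_{t+1}-k'_t)^2\mid\mathcal F_t].$$
Summing up to $\zeta_L$ gives $\|k'_{\zeta_L}\|_2\le\Lambda_L$, and hence $\|k''_{\zeta_L}\|_2\le2\Lambda_L$. Step 2 now gives $\|h_{\zeta_L}-h_0\|_2\le3\Lambda_L$. By orthogonality of martingale increments and (7),
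$$\|M_{\zeta_L}-M_{\zeta_{L-1}}\|_2\le\|M_{\zeta_L}-M_0\|_2\le4\Lambda_L.$$

The increment $\Phi_{\zeta_L}-\Phi_{\zeta_{L-1}}$ vanishes if $\zeta_{L-1}=t_*$. Otherwise its conditional second moment is at most
$$\mathbb E[\phi^2\mid\mathcal F_{\zeta_{L-1}}]\le u_{\zeta_{L-1}}\le e^{1-L}.$$
Its second moment is also at most $\operatorname{Var}\phi$. Its $L^2$ norm is therefore at most $(e^{1-L}\operatorname{Var}\phi)^{1/4}$. Since $\Phi_{t_*}=\phi$, orthogonality and the Cauchy–Schwarz inequality give
$$|\operatorname{Cov}(\phi,Z_G)|=\Big|\sum_{L\ge1}\mathbb E\big[(\Phi_{\zeta_L}-\Phi_{\zeta_{L-1}})(M_{\zeta_L}-M_{\zeta_{L-1}})\big]\Big|\le(\operatorname{Var}\phi)^{1/4}\sum_{L\ge1}4\Lambda_Le^{(1-L)/4}.$$
The last sum is at most $C\tau$. ∎

### C. Proof of Theorem 3

We may assume $S\ne\emptyset$. Fix $G\subseteq V$. Let $G'$ keep each element of $G$ independently with probability $1/2$, independently of $\omega$. Write $\mathbb E'$ for expectation over thinnings only, with $\omega$ fixed. Set
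$$\Psi_G=Z_G-\mathbb E'Z_{G'}=\sum_{e\in S}y_e,\qquad y_e=\mathbb E'\,\mathbf 1\{e\in B_G(\omega)\setminus B_{G'}(\omega)\}.$$
Then $0\le y_e\le1$, $\mathbb Ey_e\le\rho$ and $\sum_ey_e\le|G|$. We first show that, for $e\in S$,
$$\Big|\operatorname{Cov}\Big(y_e,\sum_{f\in S,\ f<e}y_f\Big)\Big|\le C\tau\,(\mathbb Ey_e)^{1/4}.\tag{10}$$

Let $e=e_i$ have endpoints $a$ and $b$, and work in the graph $\Gamma_{i-1}$. The sum in (10) is a difference of two averages of variables of the form
$$Z=|\{f\in S:f<e\}\cap B_{G''}(\omega)|,\qquad G''\subseteq G\text{ fixed}.$$
It suffices to bound $|\operatorname{Cov}(y_e,Z)|$ for each such $Z$.

Let $\mathcal C_a,\mathcal C_b$ be the $(i-1)$-clusters of $a,b$, taken to be empty for closed vertices. Put $\nu_a=|\mathcal C_a\cap G|$, $\nu_b=|\mathcal C_b\cap G|$ and $\alpha(x)=2^{-x}\mathbf 1\{x\ge1\}$. Two distinct marked clusters lose all their marks independently, with probabilities $2^{-\nu_a}$ and $2^{-\nu_b}$. Hence
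$$y_e=\alpha(\nu_a)\mathbf 1\{b\notin\mathcal C_a\}\big(1-\mathbf 1\{\nu_b=0\}\big)+\alpha(\nu_b)\mathbf 1\{a\notin\mathcal C_b\}\big(1-2^{-\nu_a}\big).$$
Up to exchanging $a$ and $b$, each summand has the form
$$\xi=w(\mathcal C_a)\big(1-\psi(\mathcal C_b)\big),\qquad 0\le w\le2^{-\nu_a},\quad0\le\psi\le2^{-\nu_b}.$$
These upper bounds remain true with $G''$ in place of $G$. Decompose
$$\operatorname{Cov}(\xi,Z)=\operatorname{Cov}\big(\mathbb E[\xi\mid\mathcal C_a],Z\big)+\mathbb E\operatorname{Cov}(\xi,Z\mid\mathcal C_a).$$

Lemma 3, applied in $\Gamma_{i-1}$ with marks $G''$, bounds the first term in absolute value by $C\tau(\mathbb E\xi)^{1/4}$.

For the second term, conditioning on $\mathcal C_a$ fixes the states of some vertices and leaves the others independent. The degree hypothesis persists, so Lemma 3 applies to $\psi(\mathcal C_b)$ under the conditional law. As $w\le w^{1/2}$,
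$$|\operatorname{Cov}(\xi,Z\mid\mathcal C_a)|\le C\tau\,w\operatorname{Var}(\psi\mid\mathcal C_a)^{1/4}\le C\tau\operatorname{Var}(\xi\mid\mathcal C_a)^{1/4}.$$
By Jensen's inequality, the right side has mean at most $C\tau(\mathbb E\xi)^{1/4}$. Since $\xi\le y_e$, this proves (10).

Summing (10), and using $\operatorname{Var}y_e\le\mathbb Ey_e$ and concavity, we obtain
$$\operatorname{Var}\Psi_G\le C\tau\sum_{e\in S}(\mathbb Ey_e)^{1/4}\le C\tau\rho^{1/8}|S|\Big(\frac{|G|}{|S|}\Big)^{1/8}.\tag{11}$$

Finally, let $G_0$ be the set of endpoints of $S$, and obtain $G_{j+1}$ by thinning $G_j$ as above. Then $Z_{G_0}=|S\cap T(\omega)|$ and $\mathbb E'Z_{G_j}\le\mathbb E'|G_j|\le2^{1-j}|S|$. Telescoping gives
$$|S\cap T(\omega)|=\sum_{j\ge0}\mathbb E'\Psi_{G_j}.$$
By Minkowski's inequality, (11) and Jensen's inequality,
$$\big(\operatorname{Var}|S\cap T(\omega)|\big)^{1/2}\le\big(C\tau\rho^{1/8}|S|\big)^{1/2}\sum_{j\ge0}2^{(1-j)/16}.$$
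The series converges, and the theorem follows. ∎

### D. Proof of Corollary 1

Here and below we use the following form of the Efron–Stein inequality [14, Theorem 3.1]. If $F$ is a square-integrable function of independent variables and $F^{(i)}$ does not depend on the $i$th variable, then
$$\operatorname{Var}F\le\sum_i\mathbb E\big(F-F^{(i)}\big)^2.\tag{12}$$

Let $F=|S\cap T|$. Changing one weight exchanges at most one pair of edges. By (12), the conditional mean of $F$ given the weights on $S$ has variance at most $|S|$.

Now fix those weights as $s_1<\dots<s_{|S|}$. For $f\notin S$, the variable $F$ depends on the weight of $f$ only through $J_f$, the first index $j$ for which that weight is below $s_j$. We put $J_f=\infty$ if there is no such index.

Replace $f$ by $|S|$ paths of length two with the same endpoints. Open the middle vertex of the $j$th path with probability $P(J_f=j\mid J_f\ge j)$, taken to be zero if the condition is null. Place its two edges before the $j$th edge of $S$ and after all earlier edges of $S$. Keep all original vertices open.

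The index of the first open path has the law of $J_f$. So $|S\cap T(\omega)|$ in the new graph has the conditional law of $F$. All random vertices have degree two, and Theorem 3 bounds the conditional variance by $C|S|$. ∎

## Appendix B. Proof of Theorem 1

Write $\tau=\tau_d$. The next lemma allows some majority points to be fixed, which will be needed in Appendix D.

**Lemma 4.** *Fix disjoint finite sets $\mathcal X,\mathcal Y_0\subset\mathbb R^d$ with $|\mathcal X|=m$ and all interpoint distances distinct. Let $Y_1,\dots,Y_r$ be i.i.d. with a density, where $r\ge0$ is arbitrary. Then the FR statistic of $\mathcal X$ and $\mathcal Y_0\cup\{Y_1,\dots,Y_r\}$ has variance at most $C\tau^2m$.*

*Proof.* If $r\le m$, use (12) and the first bound in (3). Assume $r>m$. For a finite set $W$, let $R(W)$ be the FR statistic of $\mathcal X$ and $\mathcal Y_0\cup W$. In the first two steps we fix a set $U$ of $2r$ further points, with all distances still distinct.

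**Step 1: independent thinning.** Let $W$ keep each point of $U$ independently with probability $1/2$. Consider the complete graph on $\mathcal X\cup\mathcal Y_0\cup U$, ordered by length, with $p_v=1/2$ on $U$ and $p_v=1$ elsewhere. It satisfies the degree hypothesis of Theorem 3.

For $x\in\mathcal X$ and $y\in\mathcal Y_0\cup U$, say that $z\in\mathcal Y_0\cup U$ *blocks* $xy$ if
$$\max\{|z-x|,|z-y|\}<|x-y|.$$
Let $S_\ell$ be the set of such edges $xy$ with exactly $\ell$ blockers. An MST edge has no open blocker, so each edge of $S_\ell$ is in the tree with probability at most $2^{-\ell}$.

To bound $|S_\ell|$, fix $x$ and select each point of $\mathcal Y_0\cup U$ independently with probability $1/(\ell+1)$. Call $y$ *visible* if it is selected and no blocker of $xy$ is selected. If $y$ and $y'$ are both visible, then $yy'$ is the longest side of the triangle $xyy'$, so the angle at $x$ exceeds $60^\circ$. Thus at most $\tau$ points are visible. A point $y$ with $xy\in S_\ell$ is visible with probability
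$$\frac1{\ell+1}\Big(1-\frac1{\ell+1}\Big)^{\ell}\ge\frac1{3(\ell+1)}.$$
Therefore $|S_\ell|\le3(\ell+1)\tau m$. Theorem 3 and Minkowski's inequality give
$$\big(\operatorname{Var}R(W)\big)^{1/2}\le\sum_{\ell\ge0}\big(C\tau^2m(\ell+1)2^{-\ell/8}\big)^{1/2}\le C\tau\sqrt m.\tag{13}$$

**Step 2: a subset of fixed size.** Order $U$ uniformly at random, and let $R_j$ be the value of $R$ on the first $j$ points. Let $K\sim\mathrm{Bin}(2r,1/2)$ be independent of the order. Then $R_K$ has the law studied in Step 1. Denote its mean by $\mu=\mu(U)$.

Put $j=\min\{K,r\}$ and $k=\max\{K,r\}$. In the tree that defines $R_k$, let $Q$ count the dichotomous edges incident to the points in positions $j+1,\dots,k$. All other dichotomous edges survive the deletion of these points, so
$$R_k\le R_j+Q.\tag{14}$$

Condition on $K$ and on the unordered set of the first $k$ points. For $y$ in this set, let $g_y$ be its number of tree neighbors in $\mathcal X$. Then $g_y\le\tau$ and $\sum_yg_y\le\tau m$. The variable $Q$ is the sum of $g_y$ over a uniformly chosen subset of relative size $\theta=(k-j)/k$. Its conditional second moment is at most
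$$\theta\sum_yg_y^2+\theta^2\Big(\sum_yg_y\Big)^2\le\tau^2m+\theta^2\tau^2m^2.$$
Since $\mathbb E\theta^2\le\mathbb E(K-r)^2/r^2=1/(2r)$ and $r>m$, we get $\mathbb EQ^2\le2\tau^2m$.

By (14), the quantity $|R_K-\mu|+Q$ dominates $(R_r-\mu)_+$ on $\{K\le r\}$, and it dominates $(\mu-R_r)_+$ on $\{K\ge r\}$. Each of these events has probability at least $1/2$ and is independent of $R_r$. With (13), this gives
$$\mathbb E(R_r-\mu)^2\le4\,\mathbb E\big(|R_K-\mu|+Q\big)^2\le C\tau^2m.\tag{15}$$

**Step 3: independent samples.** Let $\mathcal Y$ and $\mathcal Y'$ be two independent copies of $\{Y_1,\dots,Y_r\}$, and let $U$ be their union. Given $U$, each of them is a uniformly chosen $r$-subset of $U$. By (15),
$$\operatorname{Var}R(\mathcal Y)=\tfrac12\mathbb E\big(R(\mathcal Y)-R(\mathcal Y')\big)^2\le2\,\mathbb E\big(R(\mathcal Y)-\mu(U)\big)^2\le C\tau^2m.\qquad∎$$

We now prove the theorem. Let $\mathfrak X=(X_1,\dots,X_m)$. Lemma 4 gives $\operatorname{Var}(\mathfrak R\mid\mathfrak X)\le C\tau^2m$ almost surely. Apply (12) to $\mathbb E[\mathfrak R\mid\mathfrak X]$, with the comparison variables $\mathbb E[\mathfrak R^{(i)}\mid\mathfrak X]$ obtained by deleting $X_i$. By (3), its variance is at most $\tau^2m$. Hence $\operatorname{Var}\mathfrak R\le C\tau^2m$.

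Applying (12) and (3) to all $N$ points gives $\operatorname{Var}\mathfrak R\le2\tau N\le4\tau n$. Finally, $0\le\mathfrak R\le2n$ gives $\operatorname{Var}\mathfrak R\le n^2$. ∎

## Appendix C. Proof of Theorem 2

The construction consists of well-separated stars. The leaves of each star carry majority points, and its center receives a minority point with probability bounded away from zero and one.

**The densities.** Put
$$k=\min\{\tau_d,n\}\ge2,\qquad L=\min\{m,\lfloor n/k\rfloor\}\ge1.$$
If $k=n$, then $Lk^2=n^2$. If $k=\tau_d$, then $Lk^2\ge\min\{\tau_d^2m,\tau_dn/2\}$. In both cases $Lk^2\ge\sigma^2/2$.

Choose unit vectors $v_1,\dots,v_k$ with mutual distances greater than $1$. Choose a unit vector $w$, orthogonal to none of them, with $\langle w,v_1\rangle>0>\langle w,v_2\rangle$. The direction of $v_1-v_2$, slightly perturbed if necessary, will do.

For a large number $\lambda$, define *hubs* $z_j=j\lambda w$ for $0\le j\le L$. For $j\ge1$, star $j$ consists of its hub and the *leaves* $z_j+v_1,\dots,z_j+v_k$. Star $0$ is its hub alone. Place a ball of radius $\varepsilon$ around every hub and leaf, and use smooth bumps inside these balls as follows:

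- $f_0$ gives mass $1/(4m)$ to each of the hubs $1,\dots,L$, and the remaining mass, at least $3/4$, to hub $0$;
- $f_1$ gives mass $1/(kL)\ge1/n$ to each leaf.

A similarity moves the configuration into $[0,1]^d$ without changing $\mathfrak R$.

**The tree.** Let $K_j$ be the number of occupied leaves of star $j$. Take $\lambda$ large and then $\varepsilon$ small. Kruskal's algorithm then proceeds in three phases.

1. It connects the points within each ball. No dichotomous edge is created.
2. It connects each star. An occupied hub is joined to every occupied leaf, which creates $K_j$ dichotomous edges. If the hub is empty, none is created.
3. It links consecutive nonempty stars by their closest pair of points.

For $j<j'$ and $|v|,|v'|\le2$,
$$|(z_{j'}+v')-(z_j+v)|=(j'-j)\lambda+\langle w,v'-v\rangle+O(1/\lambda).$$
So a link in phase 3 ends at a hub exactly when that hub is occupied and no occupied leaf of its star lies on the facing side.

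Call star $j\ge1$ *good* if the leaves $z_j+v_1$ and $z_j+v_2$ are both occupied. The hub of a good star is never used in phase 3.

**The variance.** Condition on $\mathfrak Y=(Y_1,\dots,Y_n)$, and compare $\mathfrak R$ with the statistic $\mathfrak R^{(1)}$ computed without $X_1$.

If $X_1$ falls in hub $0$, then $\mathfrak R-\mathfrak R^{(1)}\in\{0,1\}$. If $X_1$ falls in the hub of a good star $j$, then $\mathfrak R-\mathfrak R^{(1)}$ equals $K_j$ when no other $X_i$ falls there, and equals zero otherwise. The probability that no other $X_i$ falls there is at least $3/4$.

Let $g(x)=\mathbb E[\mathfrak R\mid X_1=x,\mathfrak Y]$. Since $K_j\ge2$ for a good star, the value of $g$ on its hub exceeds the value on hub $0$ by at least
$$\tfrac34K_j-1\ge\tfrac14K_j.$$
The variance of $g(X_1)$ is half the mean squared difference of two independent copies. Therefore
$$\operatorname{Var}\big(g(X_1)\mid\mathfrak Y\big)\ge\sum_{j\text{ good}}\frac34\cdot\frac1{4m}\cdot\frac{K_j^2}{16}.$$
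Given $\mathfrak Y$, the centered variables $g(X_1),\dots,g(X_m)$ are the projections of $\mathfrak R$ onto mutually orthogonal subspaces. Bessel's inequality gives
$$\operatorname{Var}(\mathfrak R\mid\mathfrak Y)\ge\frac3{256}\sum_{j\text{ good}}K_j^2.\tag{16}$$

Consider $r\in\{2,3\}$ given leaves of one star, so that $r\le k\le n$. Choose a subset of $f_1$-mass $1/n$ in each. The probability that every subset receives exactly one point is
$$\frac{n!}{(n-r)!\,n^r}\Big(1-\frac rn\Big)^{n-r}\ge\frac{r!}{r^r}e^{-r}\ge\frac1{100},$$
with the convention $0^0=1$. Summing over the leaves of star $j$ gives $\mathbb E[K_j\mathbf 1\{j\text{ good}\}]\ge k/100$. By (16) and Jensen's inequality,
$$\operatorname{Var}\mathfrak R\ge\frac3{256}\cdot\frac{Lk^2}{10^4}\ge c\,\sigma^2.\qquad∎$$

## Appendix D. Proof of Theorem 4

Write $\tau=\tau_d$.

**The Gaussian bound.** We use the modified logarithmic Sobolev inequality [14, Theorem 6.6]. For bounded $F$ and $F^{(i)}$ as in (12), and for every real $\lambda$,
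$$\lambda\,\mathbb E[Fe^{\lambda F}]-\mathbb Ee^{\lambda F}\log\mathbb Ee^{\lambda F}\le\sum_i\mathbb E\big[e^{\lambda F}\varphi\big(-\lambda(F-F^{(i)})\big)\big],$$
where $\varphi(x)=e^x-x-1$.

Take $F=\mathfrak R$ and $|\lambda|\le1/\tau$. Since $\varphi(x)\le x^2$ on $[-1,1]$, (3) bounds the right side by $2\tau N\lambda^2\,\mathbb Ee^{\lambda\mathfrak R}$. The function $\lambda^{-1}\log\mathbb Ee^{\lambda(\mathfrak R-\mathbb E\mathfrak R)}$ tends to zero at the origin, and its derivative is therefore at most $2\tau N$. Hence
$$\log\mathbb Ee^{\lambda(\mathfrak R-\mathbb E\mathfrak R)}\le2\tau N\lambda^2,\qquad|\lambda|\le1/\tau.$$
For $t\le N$, Markov's inequality with $\lambda=\pm t/(4\tau N)$ gives the second bound in (4). For $t>N$ the probability is zero.

**The exponential bound.** If $\sigma^2=\tau n$, the first bound in (4) follows from the second. If $\sigma=n$, it follows from $|\mathfrak R-\mathbb E\mathfrak R|\le2n$. It remains to treat $\sigma^2=\tau^2m$.

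Reveal $X_1,\dots,X_m,Y_1,\dots,Y_n$ in this order, and let $(M_i)$ be the Doob martingale of $\mathfrak R$. By (3), its increments are at most $2\tau$ in absolute value.

At every time, the conditional variance of $\mathfrak R$ is at most $s^2:=C\tau^2m$, where we take $s\ge2\tau$. From time $m$ on, this is Lemma 4 with $\mathcal Y_0$ the set of revealed majority points. Before time $m$, the unrevealed minority points add at most $\tau^2m$, as in Appendix B. The bound therefore holds at stopping times as well.

By Doob's maximal inequality, from any stopping time the martingale moves a further distance $2s$ with conditional probability at most $1/4$. When it first does so, it has moved at most $3s$. Iterating gives
$$P\big(|\mathfrak R-\mathbb E\mathfrak R|\ge3sj\big)\le4^{-j},\qquad j=0,1,2,\dots,$$
which proves (4).

**Optimality.** Integrating (4) gives $\mathbb E(\mathfrak R-\mathbb E\mathfrak R)^4\le C\sigma^4$. For the densities of Theorem 2 we have $\operatorname{Var}\mathfrak R\ge c\sigma^2$, so the Paley–Zygmund inequality gives
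$$P\Big((\mathfrak R-\mathbb E\mathfrak R)^2\ge\tfrac12\operatorname{Var}\mathfrak R\Big)\ge\frac{(\operatorname{Var}\mathfrak R)^2}{4\,\mathbb E(\mathfrak R-\mathbb E\mathfrak R)^4}\ge c.$$
This proves (5). ∎
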